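\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{natbib}
\usepackage{times}

\DeclarePairedDelimiter{\floor}{\lfloor}{\rfloor}
\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{A Short Proof Of The Bernstein Inequality\\ For Exponentially Growing Graphs}
\author{Claude}
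\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and self-contained proof of Krebs' Bernstein inequality for
$\alpha$-mixing random fields on exponentially growing trees, with smaller
constants. It uses one family of blocks and one linear recursion. We also show
that the accompanying concentration inequalities for trees and graphs follow
from Chebyshev's inequality, which moreover removes their logarithmic factor.
\end{abstract}

\bigskip

Exponential inequalities for dependent random variables are commonly proved
with the blocking method of \cite{bernstein1927}: the index set is cut into
blocks, and gaps are left between them so that the block sums are almost
independent. \cite{mpr2009} develop this method for strongly mixing time series
and \cite{vkf2017} for random fields on a lattice. \cite{krebs2017a} carries it
over to trees whose generations grow exponentially. The proof of his main
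result, Theorem~2.2 of that article, splits the sum into large and small blocks
and separates the two families with the AM-GM inequality. For each family it
applies the $L^p$ covariance inequality of \cite{davydov1968}. This raises the
order of the norm each time a block is removed, and the resulting chain of
estimates is resolved by an iteration taken from the lattice case, see
(3.12)--(3.14) in \cite{vkf2017}.

In this article we prove the same theorem without the second family of blocks,
without Davydov's inequality and without the chain of norms. Two observations
make this possible. First, a tree needs no gaps: if the cuts are placed between
branches, then even neighboring blocks are far apart. Second, the fractional
power of the mixing coefficient in Krebs' bound does not require H\"older's
inequality. It comes out of the covariance inequality for bounded variables and
the binomial theorem.

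The tools are classical. Removing one bounded factor at a time is the usual
proof of the product inequality of \cite{ibragimov1962}. That inequality is
applied to Laplace transforms, for blocks separated by gaps, in
\citet[proof of Lemma~8]{mpr2009} and in \cite{krebs2017b}. The variance
estimate for a block is the one in \cite{krebs2017a}. What we add are the two
observations above and the remark that Krebs' concentration inequalities need
only second moments.

Section~\ref{Introduction} fixes the notation and records the geometric fact
behind the proof. Section~\ref{Bernstein} proves the Bernstein inequality and
then the concentration inequalities; these results carry the same numbers as in
\cite{krebs2017a}. Appendix~\ref{Appendix} states and proves the covariance
inequality.

\section{Introduction}\label{Introduction}

Let $G=(V,E)$ be a countable graph with shortest-path distance $d_G$ and let
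$Z=\{Z_v:v\in V\}$ be a family of real random variables on a common probability
space. For $I\subseteq V$ write $\cF(I)\coloneqq\sigma(Z_v:v\in I)$ and, if $I$
is finite, $S(I)\coloneqq\sum_{v\in I}Z_v$. The mixing coefficients of $Z$ are
\[
 \alpha_G(k)\coloneqq\sup\big\{|\p(F\cap F')-\p(F)\p(F')|:\
 F\in\cF(I),\ F'\in\cF(J),\ d_G(I,J)\ge k\big\}\in[0,1],
\]
where $k\in\N=\{0,1,\ldots\}$ and $d_G(I,J)$ is the least distance from a node
of $I$ to a node of $J$. The graphs are those of \cite{krebs2017a}.

\begin{definition}[Growth at an exponential rate $A$]
Let $A\ge2$ be an integer. The tree $T$ growing at an exponential rate $A$ has
the nodes $(j,k)$ with $j\in\N$ and $1\le k\le A^j$. The node $(j,k)$ belongs to
generation $j$ and is joined to its $A$ children $(j+1,k')$,
$A(k-1)<k'\le Ak$. A graph $G$ grows at an exponential rate $A$ if it arises
from $T$ by adding edges $(v,w)$ for which $d_T(v,w)$ is uniformly bounded.
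\end{definition}

Nothing is lost by excluding $A=1$. In that case the hypotheses of the
Bernstein inequality cannot be met, and the concentration inequalities, also in
their original form, fail for independent random signs and $\epsilon=L^{-1/2}$
by the central limit theorem.

For $P\in\N_+$ let $V(j,k,P)$ consist of the node $(j,k)$ and its descendants
up to generation $j+P-1$. This subtree has
\[
 m_P\coloneqq\frac{A^P-1}{A-1}
\]
nodes. We denote by $N(P,l)$ the number of ordered pairs of its nodes at
distance $l$, which does not depend on $(j,k)$. Explicit formulas for this
number are given in \citet[Lemma~2.1]{krebs2017a}; we shall not use them. The
following lemma takes the place of the gaps between the blocks.

\begin{lemma}\label{Separation}
Let $0\le s<L$ be integers and let $1\le k\le t<k'\le A^L$, where $t$ is a
multiple of $A^s$. Then $d_T\big(V(L,k,P),V(L,k',P)\big)\ge 2(s+1)$.
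\end{lemma}
\begin{proof}
The ancestors of the two subtrees in generation $L-s$ are
$(L-s,\ceil{k/A^s})$ and $(L-s,\ceil{k'/A^s})$. They differ because
$\ceil{k/A^s}\le t/A^s<\ceil{k'/A^s}$. So a path between the subtrees visits
generation $L-s-1$, while both of its ends lie in generation $L$ or later.
\end{proof}

\section{The Bernstein inequality for exponentially growing graphs}\label{Bernstein}

Throughout this section $T$ is the tree growing at an exponential rate $A$, and
there are constants $0<\sigma,C<\infty$ such that
\[
 \E{Z_v}=0,\qquad \|Z_v\|_\infty\le C,\qquad \E{Z_v^2}\le\sigma^2
 \qquad\text{for all }v\in V.
\]
We begin with the second moment of the sum over one subtree.

\begin{lemma}\label{Variance}
For every node $(j,k)$ and every $P\in\N_+$,
\[
 \E{S(V(j,k,P))^2}\le K_P\coloneqq
 m_P\,\sigma^2+4C^2\sum_{l=1}^{2(P-1)}\alpha_T(l)\,N(P,l).
\]
\end{lemma}
\begin{proof}
Expand the square. Each of the $m_P$ diagonal terms is at most $\sigma^2$, and
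Proposition~\ref{Covariance} gives $\E{Z_vZ_w}\le(2C)^2\alpha_T(d_T(v,w))$ for
the others.
\end{proof}

We can now state and prove the main result.

\begin{theorem}[Bernstein inequality]\label{Main}
Let $L\in\N$ and $P,P_2,Q_2\in\N_+$ satisfy $Q_2\le P_2$ and $P_2+Q_2<A^L$. Put
\[
 V'\coloneqq\bigcup_{k=1}^{A^L}V(L,k,P),\qquad
 n\coloneqq\frac{A^L}{P_2+Q_2},\qquad
 f\coloneqq2\ceil*{\frac{\log Q_2}{\log A}}.
\]
Then, for all $\epsilon>0$ and $\beta\le1/(4eCP_2m_P)$,
\begin{align}
 \p\big(|S(V')|>\epsilon\big)
 &\le2e^{-\beta\epsilon}\exp\Big\{2\sqrt e\,\alpha_T(f)^{1/(n+1)}\,n
      +9\beta^2P_2^2K_P\,(n+1)\Big\}\label{EqNew}\\
 &\le2e^{-\beta\epsilon}\exp\Big\{10\sqrt e\,\alpha_T(f)^{1/(n+2)}\,n
      +4e\beta^2P_2^2K_P\,(n+1)\Big\}.\label{EqKrebs}
\end{align}
\end{theorem}

Since $1/(n+2)=(P_2+Q_2)/(2P_2+2Q_2+A^L)$, the bound \eqref{EqKrebs} is exactly
that of \citet[Theorem~2.2]{krebs2017a}.

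\begin{proof}[Proof of Theorem~\ref{Main}]
The second inequality holds because $\alpha_T(f)\le1$ and $9<4e$. The first is
trivial for $\beta\le0$, so let $\beta>0$.

Put $s\coloneqq\floor{\log Q_2/\log A}<L$ and let $b$ be the least multiple of
$A^s$ with $b\ge P_2+Q_2$. As $A^s\le Q_2\le P_2$, we have $b\le3P_2$. Cut the
list of subtrees $V(L,1,P),\ldots,V(L,A^L,P)$ after every $b$-th entry. This
partitions $V'$ into blocks $B_1,\ldots,B_r$ of at most $b$ subtrees each, where
\begin{equation}\label{EqNumber}
 r=\ceil{A^L/b}\le n+1\le2n .
\end{equation}
By Lemma~\ref{Separation}, any two blocks are at distance at least
$2(s+1)\ge f$.

The variables $X_i\coloneqq\beta S(B_i)$ are centered and satisfy
$|X_i|\le3\beta CP_2m_P\le1/2$ almost surely. Lemma~\ref{Variance} and the
triangle inequality in $L^2$ give $\E{X_i^2}\le\kappa\coloneqq9\beta^2P_2^2K_P$.
Hence $\E{e^{X_i}}\le1+\kappa$, because $e^x\le1+x+x^2$ for $|x|\le1$.

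Set $u_0\coloneqq1$, $u_i\coloneqq\E{e^{X_1+\cdots+X_i}}$ and
$\theta\coloneqq\sqrt e\,\alpha_T(f)^{1/r}$. Apply Proposition~\ref{Covariance}
to $e^{X_1+\cdots+X_{i-1}}\in[0,e^{(i-1)/2}]$ and $e^{X_i}\in[0,e^{1/2}]$. Since
$\alpha_T(f)\le\alpha_T(f)^{i/r}$ for $1\le i\le r$, we obtain
\[
 u_i\le(1+\kappa)\,u_{i-1}+\alpha_T(f)\,e^{i/2}
    \le(1+\kappa)\,u_{i-1}+\theta^i .
\]
Solving this recursion and comparing with the binomial expansion yields
\[
 \E{e^{\beta S(V')}}=u_r\le\sum_{i=0}^r\theta^i(1+\kappa)^{r-i}
 \le(1+\kappa+\theta)^r\le e^{r\theta+r\kappa}.
\]
The same bound holds for $-Z$. Markov's inequality and \eqref{EqNumber} now give
\eqref{EqNew}.
\end{proof}

We turn to averages over $V_L\coloneqq V(0,1,L)$, the first $L$ generations of
the tree. The mixing condition of \cite{krebs2017a} is
\begin{equation}\label{EqMixing}
 \sum_{l\ge1}\alpha_T(l)\,N(P,l)\in\cO\big(PA^P\big)
 \qquad\text{as }P\to\infty .
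\end{equation}
It covers super-exponential decay, that is, $\alpha_T(l)\le e^{-lg(l)}$ with
$g(l)\to\infty$. Indeed, the last common ancestor of two nodes of $V_P$ at
distance $l$ lies in a generation not exceeding $P-1-l/2$. There are at most
$A^{P-l/2}$ such ancestors, and each accounts for at most
$\sum_{i=0}^lA^iA^{l-i}$ pairs. Thus $N(P,l)\le(l+1)A^{P+l/2}$, and the series
$\sum_l(l+1)A^{l/2}e^{-lg(l)}$ converges.

Krebs deduces the next two results from his Bernstein inequality, with
$L/\log L$ in place of $L$. His versions, which make sense for $L\ge2$, follow
from ours because then $L\ge(\log2)\,L/\log L$.

\begin{theorem}[Concentration inequality for trees]\label{ConcentrationTree}
If \eqref{EqMixing} holds, then there are $c_1,c_2>0$ such that
\begin{equation}\label{EqConcentration}
 \p\left(\frac{|S(V_L)|}{|V_L|}>\epsilon\right)\le c_1\exp\{-c_2\,\epsilon L\}
 \qquad\text{for all }L\in\N_+\text{ and }\epsilon>0 .
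\end{equation}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{ConcentrationTree}]
Let $Y_L\coloneqq S(V_L)/(Cm_L)$, so that $|Y_L|\le1$ almost surely. By
Lemma~\ref{Variance} and \eqref{EqMixing} we have
$\E{Y_L^2}\le K_L/(Cm_L)^2\in\cO(LA^{-L})$. In particular, there are $c\ge1$ and
$\gamma>0$ with
\begin{equation}\label{EqSecondMoment}
 \E{Y_L^2}\le c\,e^{-\gamma L}\qquad\text{for all }L\in\N_+ .
\end{equation}
Put $x\coloneqq\epsilon/C$. The probability to be bounded is
$p\coloneqq\p(|Y_L|>x)$, and it vanishes if $x>1$. If $x\le1$, then Chebyshev's
inequality and $-x\log x\le1/e$ give
\[
 p\le p^x\le\big(x^{-2}c\,e^{-\gamma L}\big)^x\le e^{2/e}c\,e^{-\gamma xL}.
\]
This is \eqref{EqConcentration} with $c_1=e^{2/e}c$ and $c_2=\gamma/C$.
\end{proof}

For a graph with additional edges, mixing can be measured either in the tree or
in the graph itself. The corollary allows both choices.

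\begin{corollary}[Concentration inequality for graphs]\label{ConcentrationGraph}
Let $G$ be a graph growing at an exponential rate $A$ with underlying tree $T$.
If \eqref{EqMixing} holds as stated, or with $\alpha_G$ in place of $\alpha_T$,
then \eqref{EqConcentration} holds for some $c_1,c_2>0$.
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{ConcentrationGraph}]
The first case is Theorem~\ref{ConcentrationTree}. In the second case it is
enough to check \eqref{EqSecondMoment}. Each of the $A^j$ nodes of generation
$j\ge1$ has tree distance $2j$ from at least $A^{j-1}$ nodes of that generation.
So $N(j+1,2j)\ge A^{2j-1}$, and the hypothesis with $P=j+1$ gives
$\alpha_G(2j)\in\cO(jA^{-j})$.

Choose $D\in\N_+$ with $d_T(v,w)\le D$ for all edges $(v,w)$ of $G$, so that
$d_T\le D\,d_G$, and take $j\coloneqq\ceil{L/(8D)}$. Fix a node $v$. The degrees
in $T$ are at most $A+1\le A^2$, hence at most
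$(A+1)^{2Dj}\le A^{L/2+4D}$ nodes $w$ satisfy $d_G(v,w)<2j$. For these we use
$\E{Z_vZ_w}\le C^2$. For all other $w$, Proposition~\ref{Covariance} gives
$\E{Z_vZ_w}\le4C^2\alpha_G(2j)$. As $m_L\ge A^{L-1}$, it follows that
\[
 \E{Y_L^2}\le A^{4D+1-L/2}+4\alpha_G(2j),
\]
and both terms decay exponentially in $L$.
\end{proof}

\appendix
\section{Appendix}\label{Appendix}

The covariance inequality for bounded variables is classical, see
\cite{ibragimov1962}. We include its standard proof, which rests on the
covariance identity of \cite{hoeffding1940}.

\begin{proposition}\label{Covariance}
Let $\cG$ and $\cH$ be $\sigma$-algebras of events such that
$|\p(F\cap F')-\p(F)\p(F')|\le\alpha$ for all $F\in\cG$ and $F'\in\cH$. Let
$\xi$ be $\cG$-measurable and $\eta$ be $\cH$-measurable, and suppose that they
lie almost surely in intervals of lengths $a$ and $a'$, respectively. Then
$|\Cov(\xi,\eta)|\le\alpha\,aa'$.
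\end{proposition}
\begin{proof}
After adding constants we may assume that $\xi\in[0,a]$ and $\eta\in[0,a']$.
Write $\xi=\int_0^a\mathbf 1\{\xi>x\}\,dx$ and likewise for $\eta$. By Fubini's
theorem,
\[
 \Cov(\xi,\eta)=\int_0^a\!\!\int_0^{a'}
 \big(\p(\xi>x,\,\eta>y)-\p(\xi>x)\,\p(\eta>y)\big)\,dy\,dx ,
\]
and the integrand is at most $\alpha$ in absolute value.
\end{proof}

\end{document}
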